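\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\chase}{Chase}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Nested Integer Programs are Chaseable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In nested convex body chasing, closed convex sets $F_1\supset F_2\supset\cdots$ arrive online, and a player has to enter each of them while moving as little as possible. Bansal et al.\ (SODA 2018) proposed this as a model of online linear programming with arbitrary constraints, and obtained a competitive ratio that depends only on the dimension. We show that such a ratio also exists for \emph{integer} programming, where the player must stay in $\Z^n\times\R^m$.

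For every norm we give a deterministic $O(h\log^3h)$-competitive algorithm, where $h=2^n(m+1)$ is the Helly number of $\Z^n\times\R^m$. In the $\ell_\infty$-norm no deterministic algorithm has ratio below $h-1$. We determine the deterministic ratio in every $\ell_p$-norm up to factors polylogarithmic in $h$. For fixed $n$, rational linear constraints and the $\ell_1$- or $\ell_\infty$-norm, a variant with ratio $O(2^n(n+m)^2\log^3h)$ runs in polynomial time.

We also show that little convexity is needed. Suppose that each request is a closed subset of $\R^d$ whose points can be colored with $\kappa$ colors so that it contains the midpoint of every monochromatic pair. Then nested requests can be chased with ratio $2^{O(d)}\kappa^2\log^2(2\kappa)$.
\end{abstract}

\section{Introduction}

In a \emph{chasing} problem, a player starts at a point $v_0$ of a normed space $\R^d$ and is shown sets $S_1,S_2,\dots$ one at a time. After seeing $S_t$ it moves to a point $v_t\in S_t$. The length of its path is compared with that of the best path chosen in hindsight. Friedman and Linial~\cite{FL93} introduced the case of convex requests in order to learn which geometric properties of the requests make a competitive algorithm possible.

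Bansal, B\"ohm, Eli\'a\v{s}, Koumoutsos and Umboh~\cite{BBE18} singled out the case of \emph{nested} convex requests. It describes a linear program whose constraints arrive online and have coefficients of either sign, with a charge for every change to the solution. They proved that the competitive ratio is bounded by a function of $d$ alone. In particular, it does not depend on the number of constraints or on the size of the numbers in them.

\paragraph{Nested Mixed-Integer Chasing.}
In many applications of online linear programming the real decisions are discrete, and the linear program is only a relaxation. We therefore ask the question of~\cite{BBE18} for integer programs. The requests are still nested convex sets, but the first $n$ of the $d=n+m$ coordinates of the player must be integers at all times. Is there a competitive ratio that depends only on $d$?

Algorithms for the convex problem move to centroids, Steiner points or other averages of feasible points, and such averages need not be feasible here. Nor can they simply be rounded: a point in the convex hull of the feasible integer points may be arbitrarily far from all of them. Even the greedy algorithm, which is $f(d)$-competitive for nested convex bodies~\cite{ABC19}, has an unbounded ratio in $\Z\times\R$ (Section~\ref{sec:lb}). To our knowledge, no deterministic ratio depending only on $d$ was known for the mixed-integer problem.

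\subsection{Connections and Related Work}

\paragraph{Online Integer Programming.}
The framework of Buchbinder and Naor~\cite{BN09} maintains fractional solutions to online covering and packing programs. Integral solutions are then obtained by online rounding, as for set cover~\cite{AAA09} and covering integer programs~\cite{GN12}. These rounding schemes rely on the non-negativity of the constraints. Our problem, with $v_0=0$ and a weighted $\ell_1$-norm, is the version with arbitrary constraints. Variables may go up or down, both directions are charged, and the benchmark is the optimum of the final mixed-integer program.

\paragraph{Convex Body Chasing.}
The ratio $O(6^d(d!)^2)$ of~\cite{BBE18} was improved to $O(d\log d)$ in every norm by Argue et al.~\cite{ABC19}. Bubeck et al.~\cite{BKL20} obtained nearly optimal bounds for $\ell_p$-norms, and Chen, Liang and Wang~\cite{CLW26} recently showed that the optimal ratio there is $\Theta(\max\{\sqrt d,d^{1-1/p}\})$. Without nestedness, the first finite ratio in all dimensions was given in~\cite{BLLS19}, and the optimal ratio is $\Theta(d)$~\cite{AGGT20,Sel20,Chr26}. All these results concern the case $n=0$.

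\paragraph{Non-Convex Requests.}
Bubeck, Rabani and Sellke~\cite[Lemma~2.3]{BRS21} showed that, without nestedness, even unions of two intervals on a line cannot be chased competitively. One binary variable expresses such a union, so nestedness is necessary for our results (see Section~\ref{sec:lb}).

\paragraph{Integer Programming in Fixed Dimension.}
Lenstra~\cite{Len83} solved mixed-integer programs with fixed $n$ in polynomial time by branching on directions of small width. The Helly number of $\Z^n$ is $2^n$~\cite{Doi73,Bel77,Sca77}, and that of $\Z^n\times\R^m$ is $2^n(m+1)$~\cite{Hof79,AW12}. Basu and Oertel~\cite{BO17} used these facts to build cutting-plane methods from \emph{centerpoints}; see also~\cite{BJKM23}. This suggests an algorithm for our problem: fix the integer variables at a centerpoint, chase with the continuous variables until that becomes impossible, and repeat. The resulting bound contains a factor $\log N$, where $N$ is the number of integer assignments within distance $O(\OPT)$ of the start. This factor is unbounded in fixed dimension, and removing it is the main difficulty.

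\subsection{Our Results}

Throughout, $d=n+m\ge1$ and
\[
h=2^n(m+1),\qquad \gamma=\max\{1/2,\,1-1/p\}\quad\text{for }1\le p\le\infty .
\]
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
For every norm on $\R^d$ there is a deterministic $O(h\log^3h)$-competitive algorithm for chasing nested closed convex sets in $\Z^n\times\R^m$. For the $\ell_p$-norm there is one with ratio $O(2^n(m+1)^\gamma\log^3h)$.
\end{theorem}

\begin{theorem}\label{thm:lb}
Every deterministic algorithm for this problem has competitive ratio at least $h-1$ in the $\ell_\infty$-norm, and $\Omega(2^n(m+1)^\gamma/(n+1))$ in the $\ell_p$-norm.
\end{theorem}

Thus, up to polylogarithmic factors, the deterministic ratio in the worst norm is the Helly number of the domain. The lower bound uses an adversary that sees the current solution, as a separation oracle does. It does not apply to randomized algorithms against an oblivious adversary.

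Theorem~\ref{thm:main} makes no claim about running time. At the price of a larger ratio we obtain an online counterpart of Lenstra's theorem.

\begin{theorem}\label{thm:time}
Fix $n$. Suppose that the norm is $\ell_1$ or $\ell_\infty$, that $v_0$ is rational, and that the requests are given by rational linear inequalities. There is a deterministic $O(2^nd^2\log^3h)$-competitive algorithm that serves each request in time polynomial in the length of the input so far.
\end{theorem}

Our last result isolates a weak structural property that is enough for chasing nested sets. Call a closed set $S\subset\R^d$ \emph{$\kappa$-midconvex} if its points can be colored with $\kappa$ colors so that $(x+x')/2\in S$ whenever $x,x'\in S$ have the same color.

\begin{theorem}\label{thm:mid}
For every norm on $\R^d$ and every $\kappa\ge1$ there is a deterministic algorithm for chasing nested $\kappa$-midconvex sets with competitive ratio $2^{O(d)}\kappa^2\log^2(2\kappa)$.
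\end{theorem}

A union of $\kappa$ closed convex sets is $\kappa$-midconvex. The mixed-integer points of a closed convex set form a $2^n$-midconvex set (color by parity), and so does every closed linear image of this set. The colorings of different requests need not be related. Hence each request may have its own formulation with $n$ auxiliary integer variables, or may add new congruence conditions to a pure integer program.

\paragraph{Techniques.}
The proof of Theorem~\ref{thm:main} has two parts. The first reduces chasing to a game. In each move we name a ball of radius $\eps$, called a \emph{probe}, and the adversary must remove all feasible points from it. If a unit ball can be emptied with at most $1/(2\eps)$ probes, then each probe can be carried out recursively, and the costs form a geometric series. This part uses no convexity. It builds on the reduction to bounded instances in~\cite{BBE18}, and on the idea from~\cite{ABC19} that a recursive call at a small scale is nearly free.

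The second part wins the game with $O(h\log^3(1/\eps))$ probes, however many integer points the unit ball contains. Call an affine subspace spanned by integer points \emph{fat} if the request has large lattice width inside it. On a fat subspace integrality is invisible at scale $\eps$, so the padded centroids of~\cite{BKL20} quickly make it thin. (That large lattice width makes integer points behave like a continuum is also exploited in~\cite{BO17}.) We cannot afford to branch as Lenstra does, because a single branching may already create more than $1/\eps$ subproblems. Instead we treat all fat subspaces of the largest dimension $k$ together. The key observation is that two of them that are not parallel cannot contain integer points of the same parity, since their average would lie in a fat subspace of higher dimension. So the different directions share the $2^n$ parity classes, and a centerpoint argument eliminates each direction at a cost proportional to its share.

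For Theorem~\ref{thm:mid} we win the same game differently. A color class that meets many cells of a grid forces the request to contain, approximately, a large sumset, and a small set of probes hits all such sumsets at once.

\section{Preliminaries}

We write $B(c,r)$ for the closed ball with center $c$ and radius $r$ in the given norm. Let $M=\Z^n\times\R^m$, and let $\pi\colon\R^d\to\R^n$ be the projection to the first $n$ coordinates.

\begin{definition}[Nested Chasing]
Let $\mathcal S$ be a family of nonempty closed subsets of $\R^d$. An instance consists of a point $v_0\in\R^d$ and requests $S_1\supset\dots\supset S_T$ from $\mathcal S$. An algorithm chooses $v_t\in S_t$ without knowing $T$ or the later requests, and pays $\ALG=\sum_t\norm{v_t-v_{t-1}}$. The optimal cost $\OPT$ is the distance from $v_0$ to $S_T$. The algorithm is $\rho$-competitive if $\ALG\le\rho\OPT$ on every instance. In the \emph{mixed-integer} problem, $S_t=F_t\cap M$ for given closed convex sets $F_1\supset\dots\supset F_T$.
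\end{definition}

A \emph{lattice subspace} is a linear subspace $V\subset\R^n$ spanned by integer vectors. A \emph{lattice flat} is a set $z+V$ with $z\in\Z^n$ and $V$ a lattice subspace; we call $V$ its \emph{direction}. Every basis of $V\cap\Z^n$ extends to a basis of $\Z^n$. For a nonempty compact convex set $Y$ in a translate of $V$, its \emph{lattice width} is
\[
w_V(Y)=\inf\Big\{\max_{x,x'\in Y}a^\top(x-x')\ :\ a\in\Z^n,\ a\not\perp V\Big\},
\]
with $w_{\{0\}}(Y)=\infty$. It is monotone in $Y$, invariant under translation, and scales linearly. The width in a fixed direction $a$ is additive under Minkowski sums. Hence, for sets $Y_i$ in translates of $V$ and convex coefficients $\lambda_i$,
\begin{equation}\label{eq:concave}
w_V\Big(\sum_i\lambda_iY_i\Big)\ge\min_iw_V(Y_i).
\end{equation}
A vector that is not orthogonal to $V+V'$ fails to be orthogonal to $V$ or to $V'$. So, for $Y$ and $Y'$ in translates of $V$ and $V'$ respectively,
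\begin{equation}\label{eq:sum}
w_{V+V'}\Big(\frac{Y+Y'}2\Big)\ge\frac12\min\{w_V(Y),w_{V'}(Y')\}.
\end{equation}

We use Khinchine's flatness theorem with the bound of Kannan and Lov\'asz.

\begin{prop}[Flatness~\cite{KL88}]\label{prop:flat}
There is a positive integer $\phi=O(n^2+1)$ such that every nonempty compact convex subset $Y$ of a lattice flat $z+V$ with $w_V(Y)\ge\phi$ contains a point of $\Z^n$.
\end{prop}

A set $X\subset\Z^s$ is \emph{lattice-convex} if $X=\conv(X)\cap\Z^s$. The \emph{depth} of a point of a finite set $X$ is the least number of points of $X$ in a closed halfspace containing that point. A \emph{parity class} is a coset of $2\Z^s$. We need the centerpoint bound of~\cite{BO17} with $2^s$ replaced by the number of parity classes that actually occur. The argument of Bell~\cite{Bel77} and Scarf~\cite{Sca77} gives this directly.

\begin{prop}[Centerpoints]\label{prop:center}
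Let $X\subset\Z^s$ be a nonempty finite lattice-convex set that meets at most $b$ parity classes, and let $x\in X$ have maximum depth. Then every lattice-convex $X'\subset X$ with $x\notin X'$ satisfies $|X'|\le(1-1/b)|X|$.
\end{prop}

\begin{proof}
Since $x$ can be strictly separated from $\conv(X')$, it is enough to show that some point has depth at least $|X|/b$. Suppose not. Then $X$ is covered by halfspaces $\{f_i\ge\beta_i\}$, each containing fewer than $|X|/b$ of its points. The system of strict inequalities $f_i<\beta_i$ has no solution in $X$, but any $b$ of them have one. Pass to a minimal subsystem with no solution in $X$. It has $j>b$ inequalities.

For $i=1,\dots,j$ in turn, let $x_i$ minimize $f_i$ among the points of $X$ that satisfy the other current inequalities, and raise $\beta_i$ to $f_i(x_i)$. Such points exist by minimality, and the system still has no solution in $X$. At the end $f_i(x_i)=\beta_i$, and $f_{i'}(x_i)<\beta_{i'}$ for all $i'\ne i$. Two of the points $x_i$ have the same parity. Their midpoint is in $X$ and satisfies every strict inequality, a contradiction.
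\end{proof}

A function $\psi$ is \emph{$\lambda$-strongly convex} if $\psi(\alpha x+(1-\alpha)y)\le\alpha\psi(x)+(1-\alpha)\psi(y)-\frac\lambda2\alpha(1-\alpha)\norm{x-y}^2$ for all $x,y$ and $\alpha\in[0,1]$. The next two facts are standard. The second is needed only for $\ell_p$-norms.

\begin{prop}[Centroids]\label{prop:centroid}
Let $C'\subset C$ be full-dimensional convex bodies in an affine subspace of $\R^d$. Let $\mu$ be the measure on this subspace with density $e^{-\Psi}$, where $\Psi$ is convex. Let $y',y$ be the $\mu$-centroids of $C',C$, and put $\Delta=\ln(\mu(C)/\mu(C'))$.
\begin{enumerate}
\item[(a)] If $y\notin C'$, then $\Delta\ge-\ln(1-1/e)>0.45$.
\item[(b)] If $\Psi$ is $\lambda$-strongly convex, then $\norm{y-y'}\le\sqrt{2\Delta/\lambda}$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) follows from Gr\"unbaum's inequality for log-concave measures~\cite{Gru60,LV07}: a closed halfspace containing $y$ has at least a $1/e$ fraction of the measure of $C$.

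For (b), assume $y\neq y'$ and take a linear functional $f$ with $|f|\le\norm{\cdot}$ and $f(y'-y)=\norm{y'-y}$. Let $\xi=f(x-y)$, where $x$ is drawn from $C$ according to $\mu$. The function $\Psi(x)-\lambda f(x-y)^2/2$ is convex. By Pr\'ekopa's theorem, the density of $\xi$ is therefore $e^{-\lambda\xi^2/2}$ times a log-concave function. The same holds for each exponential tilt of this density, and every such density has variance at most $1/\lambda$~\cite{BL76}. Thus $\tau\mapsto\ln\E e^{\tau\xi}$ has second derivative at most $1/\lambda$, and so is at most $\tau^2/(2\lambda)$. Jensen's inequality on $C'$ gives $\tau\norm{y'-y}\le\Delta+\tau^2/(2\lambda)$. Now set $\tau=\lambda\norm{y'-y}$.
\end{proof}

\section{Algorithm}

We begin with the reduction to the probing game. It holds for any family $\mathcal S$ of nonempty closed sets.

\begin{definition}[Probing Strategies]
Fix a ball $B=B(c,r)$ and $\eps\in(0,1)$. The adversary presents a set $S\in\mathcal S$. As long as $S$ meets $B$, the strategy names a \emph{probe} $y\in\R^d$. The adversary then either ends the game or replaces $S$ by a subset that belongs to $\mathcal S$ and is disjoint from $B(y,\eps r)$. (It may keep $S$ if $S$ already misses this ball.) An \emph{$(\eps,Q,\Lambda)$-strategy} always makes at most $Q$ probes $y_1,y_2,\dots$, and the closed path $c,y_1,y_2,\dots,c$ always has length at most $\Lambda r$.
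\end{definition}

If all probes lie in $B(c,2r)$, we may take $\Lambda=4Q$. In the mixed-integer problem, the sets $S$ are presented through nested convex sets $F$ with $S=F\cap M$.

\begin{lemma}[Reduction to Probing]\label{lem:red}
If every ball has an $(\eps,Q,\Lambda)$-strategy and $\eps Q\le1/2$, then there is an $8(\Lambda+2)$-competitive algorithm for chasing nested sets from $\mathcal S$.
\end{lemma}

\begin{proof}
Call a request \emph{pending} if it has arrived and has not yet been served. The following procedure $\chase(c,r)$ serves requests until the pending one misses $B(c,r)$.
\begin{enumerate}
\item If the pending request misses $B(c,r)$, return. Otherwise serve it at any of its points in $B(c,r)$, and wait for the next request.
\item Run the strategy for $B(c,r)$, always showing it the pending request. For each probe $y$ that it names, call $\chase(y,\eps r)$. Return when the pending request misses $B(c,r)$.
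\end{enumerate}
When $\chase(y,\eps r)$ returns, the pending request is a legal answer to the probe $y$.

The algorithm stays at $v_0$ as long as it can. Let $r_0>0$ be the distance from $v_0$ to the first request that does not contain it. The algorithm then calls $\chase(v_0,2^jr_0)$ for $j=0,1,2,\dots$. Each request is served after finitely many operations. Indeed, finitely many calls are active when it arrives, each of them makes at most $Q$ direct calls, and every new call either returns at once or serves the request. The outer loop eventually reaches a ball that meets the request.

The \emph{tour} of a call $\chase(c,r)$ starts at $c$, visits in order the points at which requests are served during the call, and returns to $c$. We claim that its length is at most $gr$, where $g=2(\Lambda+2)$. This includes calls that are interrupted by the end of the input. We use induction on the number of requests served during the call, the case of none being trivial. Because of Step~1, each subcall serves fewer requests. By the triangle inequality the tour has length at most
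\[
2r+\Lambda r+Q\cdot g\eps r\le(2+\Lambda+g/2)\,r=gr .
\]

If the outer loop reaches an index $j\ge1$, then some request misses $B(v_0,2^{j-1}r_0)$, so $2^jr_0\le2\OPT$. Also $r_0\le\OPT$. The radii of the outer calls thus sum to at most $4\OPT$, and $\ALG\le4g\OPT$.
\end{proof}

\subsection{Mixed-Integer Probing Algorithm}\label{sec:probe}

\begin{theorem}[Probing Theorem]\label{thm:probe}
Let $0<\eps\le1/h$ and $u=\ln(1/\eps)$. In the mixed-integer problem, with any norm, every ball has an $(\eps,Q,\Lambda)$-strategy with $Q,\Lambda=O(hu^3)$. For the $\ell_p$-norm it has one with $Q=O(hu^3)$ and $\Lambda=O(2^n(m+1)^\gamma u^3)$.
\end{theorem}

Theorem~\ref{thm:main} follows. Take $\eps=1/(Ch^4)$ for a sufficiently large absolute integer constant $C$. Then $\eps Q\le1/2$ and $u=O(\log h)$, and Lemma~\ref{lem:red} applies.

We prove the statement for general norms here, and the one for $\ell_p$-norms in Section~\ref{sec:lp}. By rescaling the norm we may assume that the ball is $B=B(c,1)$. Note that $d\le(n+1)(m+1)\le h$, so $n+1$ and $\ln(d+2)$ are both $O(u)$.

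\paragraph{Algorithm.}
Let $S=F\cap M$ be the current request, and put
\[
K=F\cap B,\qquad P=\pi(K),\qquad q_k=2^{n-k}\cdot\frac{4\phi}\eps\quad(0\le k\le n).
\]
The compact convex sets $K$ and $P$ shrink as the game proceeds. A $k$-dimensional lattice flat $A$ with direction $V$ is \emph{fat} if
\[
P\cap A\ne\emptyset\qquad\text{and}\qquad w_V(P\cap A)\ge q_k .
\]
A flat that stops being fat never becomes fat again. The fat flats of dimension $0$ are the integer points of $P$, so the game is over once none of these is left.

The strategy runs in stages $k=n,n-1,\dots,0$. At the start of stage $k$, no flat of dimension greater than $k$ is fat. The stage ends when no flat of dimension $k$ is fat either.

\paragraph{Description of a stage.}
For each $k$-dimensional lattice subspace $V$, fix a linear map $\sigma_V\colon\R^n\to\R^{n-k}$ with kernel $V$ and $\sigma_V(\Z^n)=\Z^{n-k}$. It identifies the lattice flats of direction $V$ with the points of $\Z^{n-k}$. Let $X_V\subset\Z^{n-k}$ be the set of those that are currently fat. Claim~\ref{clm:count} below shows that these sets are finite and that only finitely many are nonempty. We take the directions $V$ with $X_V\neq\emptyset$ one at a time, and alternate the following two steps until $X_V$ is empty.

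\medskip\noindent\textbf{Centerpoint Step.}
Choose a point of maximum depth in $X_V$. Let $A$ be the corresponding flat.

\medskip\noindent\textbf{Clearing Step.}
Let $U$ be the unit ball of the subspace $V\times\R^m$, and define
\[
L=K\cap(A\times\R^m),\qquad L^+=L+\tfrac\eps2U .
\]
As long as $A$ is fat, probe the centroid of the current set $L^+$, taken within $A\times\R^m$.

\paragraph{Analysis.}
We first bound the length of a clearing step (Claims~\ref{clm:round} and~\ref{clm:clear}), and then the number of such steps (Claims~\ref{clm:count}--\ref{clm:steps}).

\begin{claim}[Rounding]\label{clm:round}
While $A$ is fat, every point of $L$ is within distance $\eps/2$ of $S$. Consequently, if $A$ is still fat after a probe $y$ has been answered, then $y$ is at distance more than $\eps/2$ from the new set $L$.
\end{claim}

\begin{proof}
Let $x\in L$ and $L'=x+\frac\eps4(L-x)$. By convexity $L'\subset L$. As $L$ has diameter at most $2$, we have $L'\subset B(x,\eps/2)$. Since $\pi(L)=P\cap A$, the set $\pi(L')\subset A$ has lattice width at least $\eps q_k/4\ge\phi$. By Proposition~\ref{prop:flat} it contains an integer point. Hence $L'$ contains a point of $M$, and this point lies in $S$. The second statement holds because the new request misses $B(y,\eps)$.
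\end{proof}

\begin{claim}[Clearing]\label{clm:clear}
A clearing step in stage $k$ makes at most $1+3\theta$ probes, where $\theta=(k+m)\ln(6/\eps)$.
\end{claim}

\begin{proof}
If $k+m=0$, then $L$ is a single point and one probe removes it. Otherwise consider the $(k+m)$-dimensional volume of $L^+$. Whenever a probe is made, $L^+$ contains a translate of $\frac\eps2U$ and lies in a translate of $3U$. So the logarithm of its volume stays in an interval of length $\theta$. By Claim~\ref{clm:round} and Proposition~\ref{prop:centroid}(a), it drops by more than $0.45$ between consecutive probes.
\end{proof}

The next claim is where the dependence on the number of integer points in $B$ disappears.

\begin{claim}[Few fat flats]\label{clm:count}
At the start of stage $k$ there are at most $q_k^{\,n-k}$ fat flats of dimension $k$.
\end{claim}

\begin{proof}
We show by induction on $j\ge k$ that a $j$-dimensional lattice flat $A'$ contains at most $q_k^{\,j-k}$ of them. The case $j=k$ is trivial. Let $j>k$, and assume that $P\cap A'\ne\emptyset$. Since $A'$ is not fat, there is an $a\in\Z^n$, not orthogonal to the direction of $A'$, such that the values of $a^\top x$ on $P\cap A'$ form an interval $I$ of length less than $q_j\le q_k/2$.

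Let $z+V\subset A'$ be a fat flat of dimension $k$. Then $a\perp V$, as otherwise $w_V(P\cap(z+V))<q_k$. So $a^\top x$ is constant on $z+V$, and its value is an integer in $I$. There are at most $q_k/2+1\le q_k$ such integers. Each one that occurs determines a lattice flat of dimension $j-1$ in $A'$, and we apply the induction hypothesis to these flats.
\end{proof}

Let $b_V$ be the number of parity classes of $\Z^{n-k}$ that meet $X_V$ at the start of stage $k$.

\begin{claim}[Parity]\label{clm:parity}
$\sum_Vb_V\le2^{n-k}$, where the sum is over all $k$-dimensional lattice subspaces.
\end{claim}

\begin{proof}
Consider the start of the stage. Let $R_V$ be the set of parity classes of $\Z^n$ that meet some fat flat of direction $V$. Here we count all integer points of the flat, including those outside $P$. In a basis of $\Z^n$ that extends a basis of $V\cap\Z^n$, the first $k$ coordinates of these points are unrestricted, and the others specify a point of $X_V$. Hence $|R_V|=2^kb_V$. It remains to prove that the sets $R_V$ are disjoint.

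Suppose that $z+V$ and $z'+V'$ are fat flats of dimension $k$, with $V\ne V'$ and $z\equiv z'\pmod2$. Let $Y$ and $Y'$ be their intersections with $P$. Then
\[
A''=\frac{z+z'}2+V+V'
\]
is a lattice flat of some dimension $j>k$. By convexity, $P\cap A''$ contains $(Y+Y')/2$. By~\eqref{eq:sum} its lattice width is at least $q_k/2\ge q_j$. So $A''$ is fat, which is impossible at the start of stage $k$.
\end{proof}

\begin{claim}[Number of steps]\label{clm:steps}
Stage $k$ has $O(2^{n-k}u^2)$ clearing steps.
\end{claim}

\begin{proof}
The set $X_V$ is lattice-convex at all times. To see this, let an integer point $x$ be a convex combination $\sum_i\lambda_ix_i$ of points of $X_V$. The set $P\cap\sigma_V^{-1}(x)$ contains $\sum_i\lambda_i(P\cap\sigma_V^{-1}(x_i))$, so the lattice flat $\sigma_V^{-1}(x)$ is fat by~\eqref{eq:concave}.

A clearing step removes a point of maximum depth from $X_V$. By Proposition~\ref{prop:center}, it multiplies $|X_V|$ by at most $1-1/b_V$. Initially $|X_V|\le q_0^n$ by Claim~\ref{clm:count}. So a direction with $b_V\ge1$ takes at most $1+b_Vn\ln q_0\le b_V(1+n\ln q_0)$ steps. By Claim~\ref{clm:parity}, the total is at most $2^{n-k}(1+n\ln q_0)$. Both $n$ and $\ln q_0$ are $O(u)$.
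\end{proof}

By Claims~\ref{clm:clear} and~\ref{clm:steps}, the number of probes is at most
\[
Q=\sum_{k=0}^nO(2^{n-k}u^2)\cdot O\big((k+m+1)u\big)=O(hu^3).
\]
All probes lie in $B(c,2)$, so we may take $\Lambda=4Q$. This proves Theorem~\ref{thm:probe} for general norms.

\subsection{The Case of $\ell_p$-Norms}\label{sec:lp}

Here we shorten the path through the probes by weighting the centroids, following~\cite{BKL20}. We need a $1$-strongly convex function $\psi$ with $0\le\psi\le D$ on $B(0,2)$.

For $p\ge2$ take $\psi(x)=\norm x_2^2/2$, which gives $D=2d^{1-2/p}$. Let $p_0=1+1/\ln(d+2)$. For $p_0\le p<2$ take $\psi(x)=\norm x_p^2/(2(p-1))$, which is $1$-strongly convex by~\cite{BCL94}. For $p<p_0$ we have $\norm x_{p_0}\le\norm x_p\le e\norm x_{p_0}$, so we can take $e^2$ times the function for $p_0$. In the last two cases $D=O(\ln(d+2))$. In all cases,
\[
D=O\big((m+1)^{2\gamma-1}u\big).
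\]
Rescaling the norm, together with the argument of $\psi$, does not change $D$.

Consider a clearing step with $k+m\ge1$. Let $\theta$ be as in Claim~\ref{clm:clear} and put $\lambda=\theta/D$. We now probe the centroid of $L^+$ with respect to the measure $\mu$ on $A\times\R^m$ with density $e^{-\lambda\psi(x-c)}$. On $L^+$ this density lies in $[e^{-\theta},1]$, so $\ln\mu(L^+)$ stays in an interval of length $2\theta$. Between consecutive probes it drops by some $\Delta>0.45$, exactly as before. The step therefore makes at most $1+5\theta$ probes, and still $Q=O(hu^3)$.

By Proposition~\ref{prop:centroid}(b), consecutive probes are at distance at most $\sqrt{2\Delta/\lambda}\le3\Delta/\sqrt\lambda$. Summing over the step gives a path of length at most $6\theta/\sqrt\lambda=6\sqrt{D\theta}$. Reaching the first probe of a step costs at most $4$, and the final return to $c$ costs at most $2$. By Claim~\ref{clm:steps},
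\[
\Lambda=\sum_{k=0}^nO(2^{n-k}u^2)\cdot O\Big(1+\sqrt{D(k+m)u}\Big)=O\big(2^n(m+1)^\gamma u^3\big).
\]
This completes the proofs of Theorems~\ref{thm:probe} and~\ref{thm:main}.

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We keep $\eps=1/(Ch^4)$ and change only the clearing step. Work in the coordinates $(x-c)/r$, and redefine $L^+=L+B(0,\eps/2)$. While $A$ is fat, this polytope contains a Euclidean ball of radius $\eps/(2d)$ and lies in the Euclidean ball of radius $2d$ about the origin.

Starting from the latter ball, run the central-cut ellipsoid method~\cite[Theorem~3.2.1]{GLS88}, or bisection if $d=1$. If the current center $y$ lies in $L^+$, probe it, and stop if $A$ is then no longer fat. In all remaining cases $y\notin L^+$, by Claim~\ref{clm:round}, and linear programming gives a separating hyperplane to cut with. Every cut is valid for all later sets $L^+$. After $O(d^2\log(d/\eps))$ cuts the ellipsoid would have smaller volume than a ball of radius $\eps/(2d)$, so the step ends before that. The method rounds its centers, and their encoding length is polynomial in $d$ and $u$ whatever the cuts are. By Claim~\ref{clm:steps} we get $Q=O(2^nd^2u^3)=O(h^3u^3)$ and $\Lambda=4Q$. For large $C$, Lemma~\ref{lem:red} gives the stated ratio.

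We turn to the time needed for request $t$. At most $t$ calls of $\chase$ are active when it arrives. The outer radii are rationals of polynomial size between $r_0$ and twice the current optimum, so there are polynomially many of them. Each level of the recursion multiplies the radius by $\eps$, and shifts the center by the radius times an ellipsoid center. So all balls have polynomial encoding length. For fixed $n$, both $Q$ and $q_0^n$ are polynomial in $d$. It thus suffices to implement the following operations. We use that mixed-integer linear programs with a fixed number of integer variables can be solved in polynomial time~\cite{Len83}.

\emph{Feasibility.} Computing $r_0$, and finding a point of the request in a given ball, are programs of this kind.

\emph{Lattice width.} Let $A$ be a lattice flat of dimension $j\ge1$ that meets $P$. Using the Hermite normal form, choose coordinates on $A$ that identify its integer points with $\Z^j$. Then $P\cap A$ is the projection of an explicit polytope $\{x:Gx\le g\}$ to its first $j$ coordinates. (For $\ell_1$ we describe the ball with auxiliary variables.) By duality, its width in direction $a\in\Z^j$ is
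\[
\min\big\{g^\top(\alpha+\beta):\ G^\top\alpha=(a,0),\ G^\top\beta=-(a,0),\ \alpha,\beta\ge0\big\}.
\]
For each $i\le j$, minimize this jointly over $a\in\Z^j$ with $a_i\ge1$. These $j$ mixed-integer programs give the lattice width and a direction attaining it. In particular we can test fatness.

\emph{Fat flats and centerpoints.} The recursion in the proof of Claim~\ref{clm:count} now lists all fat flats at the start of a stage. It has depth at most $n$ and branching at most $q_0$, so it takes polynomial time. We group the flats by direction, and retest them whenever the request changes. Finally, the depth of a point of $X_V$ is found by enumerating the cells of a hyperplane arrangement in fixed dimension.
\end{proof}

\subsection{Midconvex Sets}

The behavior of midpoints under a parity coloring was used by Lubin, Vielma and Zadik~\cite{LVZ22} to show that certain sets have no mixed-integer convex formulation. Here we use it to design probes. The Fourier argument below is the standard proof that random Cayley graphs of abelian groups are expanders; see~\cite{AR94}.

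\begin{proof}[Proof of Theorem~\ref{thm:mid}]
In an Auerbach basis, $\norm x_\infty\le\norm x\le d\norm x_\infty$. Midconvexity is preserved by invertible affine maps and by intersection with closed convex sets. At the loss of a factor $d$, we may therefore assume that the norm is $\ell_\infty$, and it suffices to give a strategy for $B=[-1,1]^d$. Let $\eps=1/N$ for an integer $N\ge2$. Cover $B$ by the \emph{cells} $\eps(w+[0,1)^d)$, where $w\in\{-N,\dots,N\}^d$.

The strategy runs in rounds, and each round halves the number of cells met by the part of the request in $B$. Let $S\neq\emptyset$ be this part at the start of a round. Let $W$ be the set of indices of the cells that it meets, and let
\[
Z=\big\{z\in\{-2N,\dots,2N\}^d:\ B(\eps z/2,\eps)\cap S\ne\emptyset\big\}.
\]
The set $Z$ is nonempty. Every $z\in Z$ lies in $2w+\{-2,\dots,3\}^d$ for some $w\in W$, so $|Z|\le6^d|W|$. We identify $\{-2N,\dots,2N\}^d$ with the group $G=(\Z/(4N+1)\Z)^d$.

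Put $\delta=1/(2\kappa6^d)$. There is a multiset $H$ of $O(\delta^{-2}\log|G|)$ elements of $Z$ such that
\begin{equation}\label{eq:bias}
\big|\E_{z\in H}\chi(z)-\E_{z\in Z}\chi(z)\big|\le\delta\qquad\text{for every character $\chi$ of $G$}.
\end{equation}
Indeed, independent uniform samples from $Z$ satisfy this with positive probability, by Hoeffding's inequality and a union bound. The strategy fixes one such $H$ and probes $\eps z/2$ for all $z\in H$.

Let $S'\subset S$ be what is left after these probes, and suppose that it meets more than $|W|/2$ cells. Then the cells met by some color class of $S'$ form a set $J\subset W$ with $|J|>|W|/(2\kappa)\ge\delta|Z|$. For $w,w'\in J$, the set $S'$ contains a midpoint lying in $\eps((w+w')/2+[0,1)^d)$. Hence $w+w'\in Z$, and $w+w'\notin H$ because $S'$ misses the probed balls.

Let $R(z)$ be the number of pairs $(w,w')\in J^2$ with $w+w'=z$. We have shown that $\E_{z\in H}R(z)=0$, while $\E_{z\in Z}R(z)=|J|^2/|Z|>\delta|J|$. On the other hand, $R=\frac1{|G|}\sum_\chi\widehat J(\chi)^2\chi$, where $\widehat J(\chi)=\sum_{w\in J}\overline{\chi(w)}$. By~\eqref{eq:bias} and Parseval's identity,
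\[
\big|\E_{z\in H}R(z)-\E_{z\in Z}R(z)\big|\le\frac\delta{|G|}\sum_\chi|\widehat J(\chi)|^2=\delta|J|,
\]
a contradiction.

So there are at most $1+d\log_2(2N+1)$ rounds, and $Q=O(\kappa^236^dd^2\log^2N)$. All probes lie in $B$. Taking $N=C(\kappa6^d)^3$ for a large constant $C$ gives $\eps Q\le1/2$, and Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We first prove Theorem~\ref{thm:lb}. The construction places an independent copy of the continuous lower bounds of~\cite{FL93,BKL20} above each vertex of the cube $\{0,1\}^n$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $v_0=0$. Let $f_1,\dots,f_s$ be linear functionals on $\R^m$ with $|f_i|\le\norm\cdot_p$. For each $\sigma\in\{-1,1\}^s$, let $x_\sigma$ be a point with $f_i(x_\sigma)=\sigma_i$ for all $i$. These are specified below. For each $z\in\{0,1\}^n$ the adversary keeps a polytope $L_z\subset\R^m$, initially the convex hull of $0$ and all the $x_\sigma$. Its request is
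\[
F=\conv\Big(\bigcup_z\{z\}\times L_z\Big).
\]
Each $z$ is a vertex of the cube, so $F\cap M=\bigcup_z\{z\}\times L_z$.

Suppose that the algorithm is at $(z,x)$ and that $i$ equations have been imposed on $L_z$ so far. If $i<s$, the adversary intersects $L_z$ with the hyperplane $f_{i+1}=\pm1$, choosing the sign opposite to that of $f_{i+1}(x)$ (either sign if this is zero). If $i=s$, it makes $L_z$ empty, unless $L_z$ is the last nonempty polytope, in which case it stops. This produces $2^n(s+1)-1$ nested requests. Each costs the algorithm at least $1$, whether or not it changes $z$. The last request contains a point $(z,x_\sigma)$.

For $p\ge2$, and also when $m=0$, take $s=m$, let the $f_i$ be the coordinates, and let $x_\sigma=\sigma$. Then $\OPT\le d^{1/p}$, and the ratio is at least $(h-1)/d^{1/p}$. Since $d\le(n+1)(m+1)$, this proves the theorem in these cases.

For $p<2$ and $m\ge1$, let $s$ be the largest power of two with $s\le m$. Let $a_1,\dots,a_s$ be the rows of an $s\times s$ Hadamard matrix, padded with zeros. Take $f_i(x)=s^{1/p-1}a_i^\top x$ and $x_\sigma=s^{-1/p}\sum_i\sigma_ia_i$. Then $\norm{x_\sigma}_p\le s^{1/p-1/2}\norm{x_\sigma}_2=\sqrt s$. The ratio is at least $(2^n(s+1)-1)/(n+\sqrt s)=\Omega(2^n\sqrt{m+1}/(n+1))$.
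\end{proof}

Allowing an additive constant in the definition of competitiveness does not remove the exponential dependence on $n$. For $n\ge2$ and an integer $N\ge2$, the map $(z,x)\mapsto(\sum_{i<n}z_i(Ne_i+e_{i+1}),\,Nx)$ is a bijection from $\Z^{n-1}\times\R^m$ onto the points of $M$ in a hyperplane. It multiplies every $\ell_p$-distance by a factor between $N-1$ and $N+1$. So the bounds for $n-1$ integer variables hold, up to a factor tending to $1$, on instances of arbitrarily large cost.

\paragraph{Lower bound for the greedy algorithm.}
Consider $\Z\times\R$ with the Euclidean norm, and the algorithm that always moves to a nearest feasible point. It starts at the origin, and the first request is $[0,N]^2$. Later requests are convex hulls of $\{z\}\times I$ and $\{z+1,\dots,N\}\times[0,N]$, where $I\subset[0,N]$ is an interval and the algorithm is at an endpoint of $\{z\}\times I$. The adversary shortens $I$ by $1/2$ at that end. The algorithm stays in row $z$, since the other rows are at distance at least $1$. When $I$ is a single point the row is deleted, and the algorithm steps to an endpoint of row $z+1$. In this way it traverses every row and pays at least $N^2$, while $\OPT\le\sqrt2N$.

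\paragraph{Lower bound without nestedness.}
We adapt the two-interval example of~\cite{BRS21} to show that no deterministic algorithm is competitive in the Euclidean $\Z\times\R$ if the requests need not be nested. Fix $N\ge5$ and start at the origin. When the real coordinate of the algorithm is $x\in[0,N]$, request the convex hull of $\{0\}\times[0,x-1]$ and $\{1\}\times[x+1,N]$, one of which may be empty. After $T$ requests, $\ALG\ge T$.

An offline player picks $y$ uniformly from $[2,N-2]$. It serves each request at $(0,\min\{y,x-1\})$ if $y<x$, and at $(1,\max\{y,x+1\})$ otherwise. Its real coordinate differs from $y$ only when $|y-x|<1$, and then by at most $1$. After the first request, its integer coordinate changes only when $x$ passes $y$. Its expected cost is therefore at most
\[
N+1+\frac{4T+\ALG}{N-4}\le N+1+\frac{5\ALG}{N-4}.
\]
Letting $T$ and then $N$ tend to infinity shows that the competitive ratio is unbounded.

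\end{document}
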